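\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Approximation Guarantees for Learning from Experience\\ in Improving Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far experience can lower the $\Theta(\sqrt k)$ approximation factor for \emph{improving multi-armed bandits}. A learner plays $n$ arbitrary instances on the same $k$ arms and sees only the rewards it collects. On most instances, it must approximate the best arm of a shortlist of $r$ arms chosen in hindsight. For concave reward functions and all $k$, $r$ and $n$, we show that the optimal factor is
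\[
\Theta\Big(\min\Big\{\sqrt k,\ \sqrt r+\frac{r}{\ln(1+n/k)}\Big\}\Big).
\]
Thus $k$ instances are enough for a factor of $O(r)$. For $k\gg r$, however, the factor $O(\sqrt r)$ of a learner who is told the shortlist takes $k\,e^{\Theta(\sqrt r)}$ instances. If past reward functions are revealed in full, as earlier data-driven work assumes, $O(r\log k)$ instances suffice. We also find the optimal factor for every growth exponent of the rewards. Linear growth turns out to be the boundary: past it, no amount of experience replaces knowledge of the shortlist.
\end{abstract}

\section{Introduction}

This paper concerns improving multi-armed bandits that are played more than once. An improving bandit has $k$ arms, and an arm pays more the more often it has been pulled. It models the choice of a learning algorithm to train, a technology to develop, or a field to enter. For concave reward functions, Blum and Ravichandran \cite{BR} proved that every randomized algorithm loses a factor $\Omega(\sqrt k)$ against the best arm, and they matched this up to a logarithm. Li \cite{Li} removed the logarithm.

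A factor of $\sqrt k$ is discouraging when there are many options. But these decisions recur. A laboratory tunes one model after another, and each student can look at how earlier students fared. The instances differ, yet one expects a short list of options to contain a good choice for most of them. If such a list of $r$ arms were known, the factor would drop to $\sqrt r$. We ask how much of this gain can be obtained from experience. The difficulty is that past instances were played under the same budget as the present one, so nearly all of their arms were abandoned early or never tried.

We answer the question up to constant factors. Over $n$ instances, the best factor that can be guaranteed on nine tenths of them, against every shortlist of size $r$, is
\begin{equation}\label{eq:intro}
\Theta\Big(\min\Big\{\sqrt k,\ \sqrt r+\frac{r}{\ln(1+n/k)}\Big\}\Big).
\end{equation}
The upper bound holds for arbitrary sequences of instances, each with its own unknown scale. The lower bound holds even for i.i.d.\ instances. The case $n=1$, $r=k$ is the known $\Theta(\sqrt k)$ bound.

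For $r\le\sqrt k$, the formula describes four phases. The first $r\sqrt k$ instances bring no improvement. The factor then falls like $rk/n$, reaching $r$ at $n=k$. After that it falls only logarithmically. It settles at $\sqrt r$ when $n=k\,e^{\Theta(\sqrt r)}$. Longer shortlists are harder still. If $r=k^{0.6}$, a learner who knows the list achieves $O(k^{0.3})$, while one who must learn it stays at $\Omega(\sqrt k)$ for $\exp(k^{0.1})$ instances.

We prove \eqref{eq:intro} as the case $\beta=1$ of a theorem about rewards satisfying $f(x)\ge f(T)(x/T)^\beta$ (Theorem~\ref{thm:main}). A known shortlist gives the factor $r^{\beta/(1+\beta)}$. Enough experience attains this when $\beta\le1$. When $\beta>1$ and $k$ is large, the factor never falls below order $r^{\beta/2}$.

The obstacle is that a success is ambiguous. An arm that works may be the only one that would have worked, or it may be one of many, and only the first kind of success is a reason to shortlist it. Our lower bound (Section~\ref{sec:LB}) hides instances of the first kind behind a small number of the second kind. Our algorithm (Section~\ref{sec:UB}) separates the two kinds statistically. Its main difficulty is that comparing just two arms to the end uses a constant fraction of the horizon. It gets around this with a random walk along the reward functions, which can be run within the budget on every instance. Section~\ref{sec:relax} shows that the exponential cost disappears if past reward functions are revealed, or if only the sum of the rewards over all instances matters.

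\paragraph{Related Work}
Heidari, Kearns and Roth \cite{HKR} introduced improving bandits, and Patil et al.\ \cite{Patil} studied deterministic approximation. We use the hard reward functions of \cite{BR} and their idea of testing an arm against a line. The first step of our algorithm is a two-level form of the probe-and-commit rule of \cite{Li}.

The closest work is by Blum, Garicano, Ravichandran and Sharma \cite{BGRS}. They introduced the exponent $\beta\le1$ and the single-instance factor $k^{\beta/(1+\beta)}$. They also use past instances, to tune a parametrized family of algorithms. Their training instances are i.i.d.\ and fully revealed, and their benchmark is the best member of the family on average. Azizi et al.\ \cite{Azizi} use the shortlist benchmark for sequences of ordinary bandit tasks, and bound total additive regret. Halpern et al.\ \cite{Halpern} select representative committees from partial ballots. Their efficient algorithms ask each voter about more candidates than the committee has seats.

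Several of our tools come from elsewhere. Matching low-order intersection probabilities, and the associated square-root threshold, go back to Linial and Nisan \cite{LN}. Interpolation at square nodes appears in \cite{Spalek}, and a logarithmic gain from Chebyshev polynomials appears in \cite{WY}. Our walk is classical, but it is modeled on variable-time quantum search \cite{Ambainis} and on quantum walks on electric networks \cite{Belovs}. Bounding the total vote by a ranking argument resembles the analysis of stable lotteries \cite{CJMW}. Votes are combined by log-barrier mirror descent \cite{Foster,Corral}.

\section{Preliminaries}

Fix a known horizon $T$ and an exponent $\beta>0$. An \emph{instance} assigns to each arm $i\in[k]$ a nonnegative, nondecreasing function $f_i$ with
\begin{equation}\label{eq:env}
f_i(x)\ \ge\ f_i(T)\,(x/T)^\beta\qquad(1\le x\le T).
\end{equation}
The $x$-th pull of arm $i$ pays, and reveals, $f_i(x)$. Every nondecreasing concave function with $f(0)\ge0$ satisfies \eqref{eq:env} for $\beta=1$. For a set $S$ of arms, let $\OPT(S)=\max_{i\in S}\sum_{x\le T}f_i(x)$. No policy restricted to $S$ earns more \cite{HKR}.

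A sequence of $n$ instances is fixed in advance. In \emph{episode} $a$, the algorithm makes $T$ pulls on the $a$-th instance, starting from zero pull counts and using fresh random coins. The \emph{history} consists of the coins, pulls and rewards of earlier episodes, and the algorithm may use all of it. Let $\ALG_a$ be the expected reward of episode $a$ given the history. Let $\OPT_a(S)$ be $\OPT(S)$ for the $a$-th instance.

\begin{definition}
Episode $a$ \emph{fails against $S$ at factor $\rho$} if $\ALG_a<\OPT_a(S)/\rho$. An algorithm \emph{achieves factor $\rho$ against $r$-shortlists} if, for every sequence and every set $S$ of $r$ arms, the expected number of such episodes is at most $n/10$. We write $\rho^\star$ for the infimum of the achievable factors.
\end{definition}

In words, the algorithm learned so far should usually be a $\rho$-approximation on the instance at hand. Algorithms may depend on $k,r,n,T$ and $\beta$. Throughout, we write
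\[
\ell=\ln(1+n/k),\qquad t_0=r^{1/(1+\beta)}+\sqrt r+\frac r\ell,\qquad t_\star=\min\{k^{1/(1+\beta)},\,t_0\}.
\]

\begin{theorem}\label{thm:main}
For all $1\le r\le k$, $n\ge1$ and $T\ge8k$, we have $\rho^\star=\Theta(t_\star^{\,\beta})$, with constants depending only on $\beta$. For $\beta\le1$, the same holds if all reward functions must also be concave.
\end{theorem}

The two halves of the theorem are Corollaries~\ref{cor:LB} and~\ref{cor:UB}. We make no attempt to optimize constants.

\section{Lower Bound}\label{sec:LB}

We choose a hidden shortlist $S$ and draw instances independently from a distribution that depends on it. Most instances have a single good arm, which lies in $S$. The remaining ones cancel the information that these give about $S$. Lemma~\ref{lem:mask} constructs the distribution, Lemma~\ref{lem:info} bounds what one episode reveals, and Theorem~\ref{thm:LB} turns this into a bound on reward.

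Fix an integer $1\le t\le k$ and put $d=\lfloor T/t\rfloor$. For a set $A$ of \emph{good} arms, define the instance $I_A$ by
\[
f_j(x)=\begin{cases}(x/T)^\beta&j\in A,\\ (\min\{x,d\}/T)^\beta&j\notin A.\end{cases}
\]
These functions satisfy \eqref{eq:env}, and they are concave when $\beta\le1$. An arm is \emph{tested} when it is pulled for the $(d+1)$-st time. Only tests give information about $A$, and an episode contains at most $T/(d+1)<t$ tests.

It is convenient to add a dummy arm $0$ that cannot be pulled. For each $r$-element set $S\subseteq\{0,\dots,k\}$ we will define a distribution $\mu_S$ over sets $A\subseteq\{0,\dots,k\}$. Given $R\subseteq[k]$ with $|R|=r-1$, an arm $i\in[k]\setminus R$ and a set $B\subseteq[k]$, put
\[
\Delta_i(B)=\mu_{R\cup\{i\}}(B\subseteq A)-\mu_{R\cup\{0\}}(B\subseteq A).
\]
This measures the effect of putting $i$ on the shortlist.

The simplest choice is the \emph{plain} family, in which $A$ is a uniformly random singleton in $S$. There $\Delta_i(B)=1/r$ for $B=\{i\}$, and $\Delta_i(B)=0$ otherwise. The next lemma gives the \emph{masked} family of order $L$.

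\begin{lemma}\label{lem:mask}
Let $1\le L\le t$ be an integer with $tL\le10^{-7}r$. There are distributions $\mu_S$, each giving weight at least $10/11$ to the plain distribution, such that:
\begin{enumerate}
\item $\Delta_i(B)=0$ if $i\notin B$ or $|B|\le L$;
\item $|\Delta_i(B)|\le (L/(50t))^{|B|}$ for all $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu=1,\dots,L$, let $y_\nu=2\nu-1$, $\lambda_\nu=(160y_\nu)^2$ and $\delta_\nu=\lambda_\nu/r$. The hypothesis gives $\delta_\nu\le L/(50t)\le1/50$.

\paragraph{Interpolation weights.} Let $\omega_\nu=\prod_{m\le L,\,m\ne\nu}(1-y_\nu^2/y_m^2)^{-1}$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
P(0)=\sum_{\nu=1}^L\omega_\nu P(\lambda_\nu)\qquad\text{for every polynomial $P$ of degree less than $L$.}
\end{equation}
Extending the product to all $m\ge1$ with $m\neq \nu$ only increases its absolute value. Differentiating the identity $\cos(\pi y/2)=\prod_{m\ge1}(1-y^2/(2m-1)^2)$ at $y=y_\nu$ therefore gives $|\omega_\nu|\le4/(\pi y_\nu)$.

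Next let $\alpha_\nu=\lambda_\nu(1-\delta_\nu)\,\Prb[\mathrm{Bin}(r-1,\delta_\nu)=\lambda_\nu]$. Since $\lambda_\nu=r\delta_\nu$, the probability here equals $\Prb[\mathrm{Bin}(r,\delta_\nu)=\lambda_\nu]$. This last binomial has mean and mode $\lambda_\nu$, and variance at most $\lambda_\nu$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $5\sqrt{\lambda_\nu}$ integers. Hence $\alpha_\nu\ge\sqrt{\lambda_\nu}/10=16y_\nu$, and
\begin{equation}\label{eq:mass}
\sum_\nu\frac{|\omega_\nu|}{\alpha_\nu}\le\frac1{4\pi}\sum_{\nu\ge1}\frac1{(2\nu-1)^2}=\frac\pi{32}<\frac1{10}.
\end{equation}

\paragraph{The distribution.} Let $\Pi_\nu$ be the law under which each arm is good independently with probability $\delta_\nu$. Let $\Pi_{\nu,S}$ be its restriction, without renormalization, to the event
\[
\{|A\cap S|\le\lambda_\nu\}\ \text{ if }\omega_\nu>0,\qquad \{|A\cap S|>\lambda_\nu\}\ \text{ if }\omega_\nu<0.
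\]
Add $\sum_\nu(|\omega_\nu|/\alpha_\nu)\Pi_{\nu,S}$ to the plain distribution, and divide by the total mass $M$ to obtain $\mu_S$. The mass $M$ does not depend on $S$, and $1\le M\le11/10$ by \eqref{eq:mass}.

\paragraph{Cancellation.} If $i\notin B$, exchanging arms $i$ and $0$ shows that $\Delta_i(B)=0$. Suppose $i\in B$. Put $u=|B\cap R|$, $v=|B|-1-u$, and
\[
P_B(\lambda)=\frac{\lambda(\lambda-1)\cdots(\lambda-u+1)}{(r-1)(r-2)\cdots(r-u)}\Big(\frac\lambda r\Big)^v .
\]
This polynomial has degree $|B|-1$. Also, $P_B(0)$ is $1$ if $B=\{i\}$ and $0$ otherwise. So the plain part contributes $P_B(0)/r$ to $M\Delta_i(B)$.

On the event $B\subseteq A$, the conditions $|A\cap(R\cup\{i\})|>\lambda_\nu$ and $|A\cap(R\cup\{0\})|>\lambda_\nu$ differ exactly when $|A\cap R|=\lambda_\nu$ and $0\notin A$. In that case only the first holds. Moreover,
\[
\Pi_\nu\big(B\subseteq A,\ |A\cap R|=\lambda_\nu,\ 0\notin A\big)
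=\delta_\nu(1-\delta_\nu)\,\Prb[\mathrm{Bin}(r-1,\delta_\nu)=\lambda_\nu]\,P_B(\lambda_\nu)=\frac{\alpha_\nu P_B(\lambda_\nu)}r .
\]
For either sign of $\omega_\nu$, the $\nu$-th part thus contributes $-\omega_\nu P_B(\lambda_\nu)/r$ to $M\Delta_i(B)$. By \eqref{eq:lagrange}, the contributions sum to zero when $|B|\le L$.

Finally, if $|B|>L$, then no singleton contains $B$. By \eqref{eq:mass}, both probabilities in $\Delta_i(B)$ then lie in $[0,\delta_L^{|B|}]$.
\end{proof}

\begin{lemma}\label{lem:info}
Fix $R$, a history, and the coins of the next episode. Let $\varepsilon_i$ be the total variation distance between the laws of that episode's observations under $\mu_{R\cup\{i\}}$ and under $\mu_{R\cup\{0\}}$. Then $\sum_{i\in[k]\setminus R}\varepsilon_i\le\xi$, where
\[
\xi=\begin{cases}t/r&\text{for the plain family,}\\ 4^{-L}&\text{for the masked family of order }L<t,\\ 0&\text{for the masked family of order }L=t.\end{cases}
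\]
\end{lemma}

\begin{proof}
The episode is a decision tree that asks whether arms belong to $A$. Pad it so that every path asks about exactly $t$ distinct arms of $[k]$. If a leaf has found the arms in $G$ good and those in $N$ not good, then its indicator equals
\[
\sum_{G\subseteq B\subseteq G\cup N}(-1)^{|B\setminus G|}\,\one[B\subseteq A].
\]
Over all leaves, the number of terms with $|B|=m$ is $\sum_g\binom tg\binom{t-g}{m-g}=2^m\binom tm$. Such a term has $\Delta_i(B)\ne0$ for at most $m$ arms $i$. Therefore
\[
\sum_i\varepsilon_i\le\frac12\sum_{m=1}^tm\,2^m\binom tm\max_{i,\,|B|=m}|\Delta_i(B)|.
\]
For the plain family, the right side is $t/r$. For the masked family, only the terms $m>L$ remain, and there are none if $L=t$. Otherwise $\binom tm\le(et/L)^m$ bounds their sum by $\sum_{m>L}m\,8^{-m}\le4^{-L}$.
\end{proof}

\begin{theorem}\label{thm:LB}
Suppose that, for one of these families,
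\begin{equation}\label{eq:cond}
\min\Big\{\frac{t^{1+\beta}}r,\ \frac{t^{1+\beta}+n\xi}{k-r+1}\Big\}\le\frac12 .
\end{equation}
Then $\rho^\star\ge t^\beta/(2+2\beta)$.
\end{theorem}

\begin{proof}
Fix an algorithm and a factor $\rho<t^\beta/(2+2\beta)$. Draw an $r$-element set $S\subseteq[k]$ uniformly, and draw the $n$ instances independently using $\mu_S$.

Given the history before episode $a$, let $Q_a$ be the set of arms that would be tested with probability at least $t^{-\beta}$ if the next instance were $I_\emptyset$. Then $|Q_a|\le t^{1+\beta}$. A run on $I_{\{i\}}$ agrees with the run on $I_\emptyset$ until $i$ is tested, and until then each pull pays at most $t^{-\beta}$. So if the instance is $I_{\{i\}}$ with $i\in S\setminus Q_a$, then
\[
\ALG_a\le2Tt^{-\beta}\qquad\text{and}\qquad\OPT_a(S)\ge T/(1+\beta),
\]
and the episode fails.

Let $i$ be a uniform element of $S$, independent of the history given $S$. Clearly $\Prb[i\in Q_a]\le t^{1+\beta}/r$. For a second bound, condition on $R=S\setminus\{i\}$, so that $i$ is uniform in $[k]\setminus R$. Change the episodes from $\mu_{R\cup\{0\}}$ to $\mu_{R\cup\{i\}}$ one at a time, starting with the last. Each change moves the law of the history, in total variation, by at most the expectation of that episode's $\varepsilon_i$ under $\mu_{R\cup\{0\}}$. This reference law does not depend on $i$, so Lemma~\ref{lem:info} gives
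\[
\sum_{i\in[k]\setminus R}\Prb_{R\cup\{i\}}[i\in Q_a]\le\E_{R\cup\{0\}}|Q_a|+n\xi\le t^{1+\beta}+n\xi .
\]
By \eqref{eq:cond}, $\Prb[i\in Q_a]\le1/2$. Each episode therefore fails with probability at least $5/11$. By averaging, some fixed $S$ and sequence have at least $5n/11>n/10$ failures in expectation.
\end{proof}

\begin{corollary}\label{cor:LB}
$\rho^\star=\Omega(t_\star^{\,\beta})$.
\end{corollary}

\begin{proof}
Let $c=10^{-9}$ and $t=\lfloor ct_\star\rfloor$. Since $\rho^\star\ge1$, we may assume $t\ge1$. Then $t\ge ct_\star/2$ and $t^{1+\beta}\le ck$, and it suffices to verify \eqref{eq:cond}.

If $r>k/2$ or $t\le3c\,r^{1/(1+\beta)}$, the first term in \eqref{eq:cond} is at most $3c$, and we use the plain family. Otherwise $k-r+1\ge k/2$, so it suffices to arrange $n\xi\le k/8$. Because $t\le ct_0$, one of the following cases applies.
\begin{itemize}
\item If $t\le3c\sqrt r$, use the masked family with $L=t$. Then $tL\le9c^2r$ and $\xi=0$.
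\item If $t\le3cr/\ell$ and $n\le k$, use the plain family. Here $\ell\ge n/(2k)$, so $n\xi=nt/r\le6ck$.
\item If $t\le3cr/\ell$ and $n>k$, use the masked family with $L=\min\{t,\lceil\ell\rceil+2\}\le6\ell$. Then $tL\le18cr\le10^{-7}r$ and $\xi\le e^{-\ell}/16\le k/(16n)$.\qedhere
\end{itemize}
\end{proof}

In these distributions, $S$ contains an optimal arm with probability at least $10/11$. We do not claim the lower bound under the stronger promise that it contains one in every episode.

\section{Upper Bound}\label{sec:UB}

The algorithm maintains a distribution $p$ over arms, initially uniform. In each episode it samples arms from $p$, probes them, and commits to a winner $J$. It then casts a real-valued vote $Z$ for $J$. An arm that could have greatly improved the episode will receive a large expected vote relative to its probability, while the expected total vote will be small. An arm that is often in this position must then gain probability. Individual votes can be negative and exponentially large, which accounts for the exponential number of episodes.

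\paragraph{Algorithm}
The parameters are integers $b,L\ge1$ such that $t=bL$ satisfies $L\le t^\beta$ and $8t\le T$. We use three depths,
\[
s=\lfloor T/(8t)\rfloor,\qquad w=bs,\qquad D=Lw=ts\in[T/16,\,T/8],
\]
and write $m_j=f_j(D)$. To \emph{read} $f_j(x)$ means to pull $j$ until it has at least $x$ pulls in this episode, and then look up its $x$-th reward.

The subroutine \textsc{Draw} samples $b$ arms independently from $p$, reads $f_j(s)$ for each, and returns the arm with the largest value. Ties always go to the earlier sample. A call costs at most $w$ pulls. Let $q$ be the distribution of its output, which the algorithm need not know.

\begin{algorithm}[h]
\caption{Probe, vote and commit (one episode), with $\eta=1/(L\cdot81^L)$}\label{alg:main}
\begin{algorithmic}[1]
\State Call \textsc{Draw} $L$ times, read $f_j(w)$ for each output $j$, and let $J$ have the largest value.
\State Read $m_J$. Run the walk for $J$ twice, independently, and let $Z$ be the product of the two outputs.
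\State Spend all remaining pulls on $J$.
\State Set $\tilde p_J=p_J/(1-\eta Z)$, and $\tilde p_j=p_j$ for $j\ne J$.
\State Replace $p$ by the positive probability vector $p'$ with $1/p'_j=1/\tilde p_j+\gamma$ for all $j$ and some $\gamma\in\mathbb R$.
\end{algorithmic}
\end{algorithm}

We now define the \emph{walk for an arm $i$}. Let $\tau_j$ be the largest $x\in\{0,\dots,L\}$ such that
\[
f_j(yw)\ge m_i\,(yw/T)^\beta\qquad\text{for all integers }1\le y\le x .
\]
By \eqref{eq:env}, every arm with $m_j\ge m_i$ has $\tau_j=L$. The walk moves on a tree with a root $o$ and, for each $j$ with $q_j>0$, a path $(j,1),\dots,(j,\tau_j)$ attached to the root. It starts at $o$ and follows these rules.
\begin{itemize}
\item At $o$, it obtains $j$ from a new call to \textsc{Draw}, and moves to $(j,1)$ if that vertex exists.
\item At $(j,x)$, with probability $1/2$ it tries $(j,x+1)$, and moves there if that vertex exists. It moves one step toward the root with probability $1/2$ if $x\ge2$, and with probability $1/(2L)$ if $x=1$.
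\item In all other cases it stays where it is. It is killed on reaching a vertex $(j,L)$.
\end{itemize}
A step needs at most one call to \textsc{Draw} and $w$ further pulls, so it costs at most $2w$ pulls.

Let $\mathsf C_L$ be the Chebyshev polynomial with $\mathsf C_L(\cos\theta)=\cos L\theta$, and define
\[
\phi(x)=\frac{1-\mathsf C_L(x)}{L^2(1-x)}=\sum_{N=0}^{L-1}\phi_Nx^N .
\]
The walk runs for $L-1$ steps and outputs $\sum_N\phi_N\one[\text{it is at $o$ at time }N]$. Let $h_i$ be the expected output, so that $\E[Z\mid J=i]=h_i^2$.

By the recurrence $\mathsf C_{L+1}=2x\mathsf C_L-\mathsf C_{L-1}$, the absolute coefficients of $1-\mathsf C_L$ sum to at most $3^L$. Each $L^2\phi_N$ is a partial sum of those coefficients. Hence $\sum_N|\phi_N|\le3^L$ and $|Z|\le9^L$, so $\tilde p$ is positive. Line~5 has a unique solution, since $\sum_j(1/\tilde p_j+\gamma)^{-1}$ decreases from $\infty$ to $0$ over the range of $\gamma$ in which all terms are positive. When $L=1$, the vote is simply $Z=1$.

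\subsection{Analyzing One Episode}

Fix an instance and a positive distribution $p$. Define
\[
V=\E[m_J],\qquad u_i=m_i\,(s/T)^\beta .
\]
Note that $f_i(s)\ge u_i$ by \eqref{eq:env}. We call arm $i$ \emph{neglected} if $V<u_i/25$.

\begin{claim}\label{cl:reward}
The episode stays within $T$ pulls and has expected reward at least $TV/8$. If $i$ is not neglected, this is at least $\OPT(\{i\})/\big(200\,(256t)^\beta\big)$.
\end{claim}

\begin{proof}
Line~1 costs at most $2D$ pulls, reading $m_J$ at most $D$, and the walks at most $4D$. At most $6D\le3T/4$ pulls go to arms other than $J$. So at least $T/4-D\ge T/8$ pulls pay $m_J$ or more. The second statement follows from $s/T\ge1/(16t)$, $m_i\ge16^{-\beta}f_i(T)$ and $\OPT(\{i\})\le Tf_i(T)$.
\end{proof}

Next we show that a neglected arm usually wins when it is sampled, and that its tree is small.

\begin{lemma}\label{lem:neglect}
If $i$ is neglected, then $\Prb[J=i]\ge\frac{24}{25}\,tp_i$, and the tree for $i$ satisfies $\sum_jq_j\tau_j\le1/(24L)$.
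\end{lemma}

\begin{proof}
Let $G$ be the event $m_J<u_i$. By Markov's inequality, $\Prb[G]\ge24/25$. On $G$, all $L$ outputs of \textsc{Draw} in line~1 have $f_j(w)<u_i$. Consequently all $t$ underlying samples have $f_j(s)<u_i$.

For each position $z\le t$, let $G_z$ consist of the outcomes obtained from an outcome in $G$ by replacing the $z$-th sample with $i$. The samples are independent, so $\Prb[G_z]\ge p_i\Prb[G]$. On $G_z$, position $z$ is the only one with $f_j(s)\ge u_i$, so these events are disjoint. On $G_z$, arm $i$ also wins its call to \textsc{Draw}, and then beats the unchanged outputs of the other calls. This proves the first bound.

Let $U=\{j:\tau_j\ge1\}=\{j:f_j(w)\ge u_ib^\beta\}$. On $G$ no output lies in $U$, so $(1-q(U))^L\ge24/25$. If exactly one output lies in $U$, it wins. Thus $\Prb[J=j]\ge\frac{24}{25}Lq_j$ for $j\in U$. For such $j$ we also have
\[
m_j\ge f_j(\tau_jw)\ge u_i(b\tau_j)^\beta\ge u_i\tau_j .
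\]
The last step is immediate for $\beta\ge1$. For $\beta<1$, it follows from $(b\tau_j)^\beta=t^\beta(\tau_j/L)^\beta$ and $t^\beta\ge L$. Hence $u_i/25>V\ge\frac{24}{25}Lu_i\sum_jq_j\tau_j$, which gives the second bound.
\end{proof}

The next lemma is the main step. In $L$ steps, the walk detects rivals to $i$ whose total probability is only of order $1/L^2$.

\begin{lemma}\label{lem:walk}
Let $\sigma_i=\sum_{j:\,m_j\ge m_i}q_j$. For every arm, $0\le h_i\le\min\{1,\,4/(L^2\sigma_i)\}$. If $i$ is neglected, then $h_i\ge3/4$.
\end{lemma}

\begin{proof}
Give the root mass $1$ and each vertex $(j,x)$ mass $2Lq_j$, and use these masses as the weights of an inner product. Give the first edge of path $j$ conductance $q_j$, and its other edges conductance $Lq_j$. The walk crosses an edge with probability equal to its conductance divided by the mass of the current vertex. So its transition operator $P$, on the vertices where it is not killed, is self-adjoint with spectrum in $[-1,1]$. For a function $g$, extended by zero to the vertices $(j,L)$,
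\[
\mathcal E(g):=\langle g,(I-P)g\rangle=\sum_{\text{edges }vv'}\mathrm{cond}(vv')\,(g(v)-g(v'))^2 .
\]
Let $e$ be the indicator of the root. It is a unit vector, and $h_i=\langle e,\phi(P)e\rangle$.

We use three properties of $\phi$ on $[-1,1]$:
\begin{equation}\label{eq:phi}
0\le\phi(x)\le1,\qquad(1-x)\phi(x)\le2/L^2,\qquad1-\phi(x)\le L^2(1-x).
\end{equation}
The first holds because $\phi(\cos\theta)=\sin^2(L\theta/2)/(L^2\sin^2(\theta/2))$, and the second because $|\mathsf C_L|\le1$. The third follows from $\phi(1)=1$ and the Markov brothers' inequality: a polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ has derivative bounded by $L^2$ there. The first property gives $0\le h_i\le1$.

\paragraph{Upper bound.} If $m_j\ge m_i$ and $q_j>0$, then path $j$ ends at $(j,L)$, and the reciprocals of its conductances sum to at most $2/q_j$. By Cauchy--Schwarz, this path contributes at least $q_jg(o)^2/2$ to $\mathcal E(g)$. Hence $\sigma_ig(o)^2\le2\mathcal E(g)$ for every $g$. Take $g=\phi(P)e$. Then $g(o)=h_i$, and \eqref{eq:phi} gives
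\[
\mathcal E(g)=\langle e,(I-P)\phi(P)^2e\rangle\le2h_i/L^2 .
\]
Thus $\sigma_ih_i\le4/L^2$.

\paragraph{Lower bound.} Suppose $i$ is neglected. Let $\psi$ be $1$ on the root and on the paths with $\tau_j<L$, and $0$ on the other paths. By Lemma~\ref{lem:neglect},
\[
\|\psi-e\|^2\le2L\sum_jq_j\tau_j\le\frac1{12},\qquad\mathcal E(\psi)=\sum_{j:\,\tau_j=L}q_j\le\frac1{24L^2}.
\]
By \eqref{eq:phi}, the operator $K=I-\phi(P)$ satisfies $0\preceq K\preceq I$ and $K\preceq L^2(I-P)$. Therefore
\[
\sqrt{1-h_i}=\|K^{1/2}e\|\le\|K^{1/2}\psi\|+\|\psi-e\|\le\frac1{\sqrt{24}}+\frac1{\sqrt{12}}<\frac12 .\qedhere
\]
\end{proof}

Define the \emph{gain} of arm $i$ as $g_i=\E[Z\,\one[J=i]]/p_i$.

\begin{lemma}\label{lem:vote}
All gains are nonnegative, every neglected arm has gain at least $t/2$, and $\E[Z]\le8/L$.
\end{lemma}

\begin{proof}
We have $g_i=\Prb[J=i]\,h_i^2/p_i\ge0$. For a neglected arm, the last two lemmas give $g_i\ge\frac{24}{25}\cdot\frac9{16}\,t\ge t/2$.

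For the total, number the arms so that $m_1\ge m_2\ge\cdots$. Then $\sigma_i\ge q_1+\dots+q_i$. Since $\Prb[J=i]\le Lq_i$,
\[
\E[Z]\le L\sum_iq_i\min\Big\{1,\frac4{L^2\sigma_i}\Big\}^2\le L\int_0^\infty\min\Big\{1,\frac4{L^2y}\Big\}^2dy=\frac8L .\qedhere
\]
\end{proof}

\subsection{Combining the Episodes}

Write $Z_a$ for the vote in episode $a$, and $g_{a,i}$ for the gain of arm $i$ given the history. The next lemma is the usual log-barrier analysis. We compare with a distribution that keeps half of its mass uniform, which avoids any factor of $\log k$ or $\log n$.

\begin{lemma}\label{lem:barrier}
Consider the update in lines 4--5, with any $\eta>0$ and any votes such that $\eta|Z_a|\le1/2$ and all gains are nonnegative. Then for every arm $i$,
\[
\sum_a\E[g_{a,i}]\le\frac{2k}\eta+2\sum_a\E[Z_a+\eta Z_a^2].
\]
\end{lemma}

\begin{proof}
Let $\pi_j=\frac1{2k}+\frac12\one[j=i]$, and define
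\[
\Phi(p)=\sum_j\Big(\frac{\pi_j}{p_j}-1-\ln\frac{\pi_j}{p_j}\Big)\ge0 .
\]
Initially $\Phi=-\sum_j\ln(k\pi_j)\le k$. With $z=\eta Z$, line~4 changes $\Phi$ by
\[
-z\pi_J/p_J-\ln(1-z)\le-z\pi_J/p_J+z+z^2 .
\]
Line~5 changes it by $\gamma+\sum_j\ln(1-\gamma p'_j)\le0$. Given the history, $\E[Z\pi_J/p_J]=\sum_j\pi_jg_j\ge g_i/2$. Take expectations, sum over episodes, and use $\Phi\ge0$.
\end{proof}

\begin{theorem}\label{thm:UB}
Run Algorithm~\ref{alg:main} on any sequence of $n$ instances. For every arm $i$, the expected number of episodes with $\ALG_a<\OPT_a(\{i\})/\big(200\,(256t)^\beta\big)$ is at most
\[
\frac{36n}{tL}+\frac{4kL\cdot81^L}t .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:vote} and the choice of $\eta$, we have $\E[Z_a+\eta Z_a^2]\le9/L$. Lemma~\ref{lem:barrier} then bounds the expected total gain of $i$ by $2kL\cdot81^L+18n/L$. In each episode being counted, $i$ is neglected by Claim~\ref{cl:reward}, so its gain is at least $t/2$. In the other episodes its gain is nonnegative.
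\end{proof}

\begin{corollary}\label{cor:UB}
If $T\ge8k$, then $\rho^\star=O(t_\star^{\,\beta})$.
\end{corollary}

\begin{proof}
Let $L=\max\{1,\lfloor r/(6t_0)\rfloor\}$ and $b=\lceil8000\,t_0/L\rceil$. Since $r\le\min\{t_0^2,t_0^{1+\beta}\}$, we have $L\le\min\{t_0,t_0^\beta\}$. So $t=bL$ lies in $[8000\,t_0,\,8001\,t_0]$, and $L\le t^\beta$. Also $L\ge r/(12t_0)$, so $r/(tL)\le12/8000$.

Suppose first that $t\le k^{1/(1+\beta)}$, which ensures $8t\le T$. Summing Theorem~\ref{thm:UB} over $i\in S$, the expected fraction of episodes that fail at factor $200(256t)^\beta$ is at most
\[
\frac{432}{8000}+\frac{4rkL\cdot81^L}{nt}.
\]
If $L=1$, the second term is at most $324/8000$, because $rk/n\le r/\ell\le t_0$. If $L\ge2$, then $6L\le r/t_0\le\ell$, so $n/k\ge e^{6L}-1\ge L^2\,81^L$. The second term is then at most $4r/(tL)\le48/8000$. In both cases the total is below $1/10$.

If $t>k^{1/(1+\beta)}$, use $L=1$ and $t=b=\lceil k^{1/(1+\beta)}\rceil$ instead, and keep $p$ uniform forever. By Lemma~\ref{lem:neglect}, a neglected arm would give $V\ge\frac{24}{25}(t/k)m_i\ge\frac{24}{25}t^{-\beta}m_i\ge\frac{24}{25}u_i$, a contradiction. So Claim~\ref{cl:reward} applies to every arm in every episode. In both cases the value of $t$ used is $O(t_\star)$.
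\end{proof}

\section{Relaxing the Requirements}\label{sec:relax}

Our lower bound uses two features of the problem. The learner sees only its own pulls, and it must do well on most individual instances. We now show that dropping either one makes the factor $O(r^{\beta/(1+\beta)})$ of a known shortlist attainable in polynomially many episodes. In this section $T\ge8k$, and we run Algorithm~\ref{alg:main} with $L=1$ and $t=b=\lceil r^{1/(1+\beta)}\rceil$, changing only the update of $p$.

\subsection{Revealing Past Reward Functions}

\begin{theorem}
Suppose all reward functions of an instance are revealed after its episode. If $n\ge27\,r\log_2k$, then factor $O(r^{\beta/(1+\beta)})$ is achievable against $r$-shortlists.
\end{theorem}

\begin{proof}
Keep $p$ proportional to weights that start at $1$. After each episode, compute the set $N$ of neglected arms and double their weights, as in Winnow \cite{Littlestone}.

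Each $i\in N$ has $m_i>25t^\beta V$. If $N$ is nonempty, Lemma~\ref{lem:neglect} gives $V>0$ and
\[
V\ge\sum_{i\in N}\tfrac{24}{25}\,tp_im_i\ge24\,t^{1+\beta}\,V\,p(N).
\]
So $p(N)\le1/(24r)$, and the final total weight is at most $ke^{n/(24r)}$. Each arm is therefore neglected at most $\log_2k+n/(16r)$ times. By Claim~\ref{cl:reward}, at most $r\log_2k+n/16\le n/10$ episodes fail against $S$ at factor $200(256t)^\beta$.
\end{proof}

\subsection{Summing Rewards Across Instances}

\begin{theorem}
Suppose all rewards lie in $[0,1]$. There is an algorithm that sees only its own pulls and, for every sequence and every set $S$ of $r$ arms, satisfies
\[
\sum_a\E[\ALG_a]\ \ge\ \Omega\big(r^{-\beta/(1+\beta)}\big)\sum_a\OPT_a(S)-kT .
\]
\end{theorem}

\begin{proof}
Use the vote $Z=m_J$ with $\eta=1/2$, and let $W=\sum_a\E[Z_a]$. By Lemma~\ref{lem:barrier}, each arm has expected total gain at most $4k+3W$.

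An arm that is not neglected has $m_i\le25(16t)^\beta V$. A neglected arm has $g_i\ge tm_i/2$ by Lemma~\ref{lem:neglect}. So in every episode,
\[
\frac{\OPT(S)}{16^\beta T}\le\max_{i\in S}m_i\le25(16t)^\beta V+\frac2t\sum_{i\in S}g_i .
\]
Taking expectations, summing, and using $r/t\le t^\beta$ gives $\sum_a\OPT_a(S)\le31\,(256t)^\beta\,T(W+k)$. By Claim~\ref{cl:reward}, the expected total reward is at least $TW/8$.
\end{proof}

\appendix
\section{Maximum Reward Objective}

In model selection, an episode is naturally scored by its largest single reward, with $\max_{i\in S}f_i(T)$ as the benchmark. Theorem~\ref{thm:main} holds for this objective as well.

For the lower bound, consider the instance $I_{\{i\}}$ with $i\in S\setminus Q_a$ in the proof of Theorem~\ref{thm:LB}. The largest reward is at most $t^{-\beta}$ unless $i$ is tested. Its expectation is therefore at most $2t^{-\beta}$, while the benchmark is $1$. The rest of the proof is unchanged.

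For the upper bound, the largest reward is at least $m_J$. If $i$ is not neglected, its expectation is at least $V\ge f_i(T)/(25(256t)^\beta)$. This replaces Claim~\ref{cl:reward}, and the bounds on how often an arm is neglected apply as before.

\end{document}
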